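\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\preccurlyeq}
\newcommand{\lam}{\lambda_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\qv}{\langle M\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\begin{document}

\title{On Bernstein Type Inequalities for Matrix Martingales with Increments Deleted in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen Bernstein's inequality for $d\times d$ Hermitian martingales that satisfy the conditional Bernstein moment condition with constant $c$. An observer who has seen the whole path chooses a time at which the predictable variation has norm at most $v$, and also deletes $j$ blocks of consecutive increments. We show that the largest eigenvalue of the remaining sum exceeds $x+\sqrt{2jv}$ with probability at most $d\exp(-x^2/(2(v+cx)))$. The known inequality is the case $j=0$. The shift does not depend on $d$, on $c$ or on the number of steps, and its constant $\sqrt2$ is optimal. We also find the exact worst-case exponent for large $j$ in the Gaussian limit $c\to0$. The proof replaces the exponential supermartingale by an entropy inequality for non-adapted matrix weights.
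\end{abstract}

\section{Introduction}

Exponential inequalities bound the probability that a random sum lies far from its mean; the book \cite{BDR} surveys the scalar theory. Bernstein's inequality is among the most useful of them, because it depends on the variance and allows unbounded summands. If $X_1,\dots,X_n$ are independent, centered and satisfy $\E|X_k|^p\le\frac12p!\,c^{p-2}\E X_k^2$ for $p\ge3$, then
\[
\PP\{X_1+\dots+X_n\ge x\}\le\exp\Big(-\frac{x^2}{2(v+cx)}\Big),\qquad v=\sum_{k=1}^n\E X_k^2,\quad x>0.
\]
Freedman \cite{Fre} proved an inequality of this kind for martingales with bounded increments, uniformly in time.

We turn to matrices. For Hermitian $A$ and $B$, write $A\bx B$ when $B-A$ is positive semidefinite. Throughout, $(M_n)_{n\ge0}$ is a square integrable martingale of real symmetric or complex Hermitian $d\times d$ matrices for a filtration $(\mathscr F_n)$, with $M_0=O$. We put $\E_k=\E[\,\cdot\mid\mathscr F_k]$ and
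\[
X_k=M_k-M_{k-1},\qquad V_k=\E_{k-1}X_k^2,\qquad \qv_n=\sum_{k=1}^nV_k .
\]
Bernstein's condition with constant $c>0$ is
\begin{equation}\label{B}
\E_{k-1}X_k^p\bx\frac{p!\,c^{p-2}}2\,V_k\qquad\text{for all integers }p\ge3,\ k\ge1 .
\end{equation}

Oliveira \cite{Oli} and Tropp \cite{T11} extended Freedman's inequality to matrices. Condition \eqref{B} was treated by Tropp \cite{T12} for independent sums, and by Howard, Ramdas, McAuliffe and Sekhon \cite{HRMS} and Tian \cite{Tian} for martingales. Let $\psi(t)=t^2/(2(1-ct))$. For $x,y>0$, $N\ge1$ and $t=x/(y+cx)$, Tian's theorem gives\footnote{In \cite{Tian} the quantified time $n$ also appears on the right side, and $t$ is left free. We state the form that the argument there yields.}
\begin{multline}\label{tian}
\PP\Big\{\exists n\ge N:\ \lam(M_n)\ge nx,\ \lam\Big(\sum_{k=1}^n\log(I+\psi(t)V_k)\Big)\le n\log(1+\psi(t)y)\Big\}\\
\le d\Big(1+\frac{x^2}{2(y+cx)}\Big)^N\exp\Big(-\frac{Nx^2}{y+cx}\Big).
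\end{multline}
The factor $d$ can be replaced by an intrinsic dimension; see Minsker \cite{Min}, Kroshnin and Suvorikova \cite{KS}, and Martinez-Taboada and Ramdas \cite{MR}. Using more information than $\qv_n$, Tropp \cite{T26} compares a matrix martingale with a Gaussian model.

These results control $\lam(M_n)$, so the only choices that may be made in hindsight are a time and a direction. Our aim is to control a larger quantity under the same hypothesis \eqref{B}. We also allow $j$ blocks of consecutive increments to be deleted in hindsight. With $L=\log(d/\delta)$, we prove that with probability at least $1-\delta$, at all times with $\lam(\qv_n)\le v$, the remaining sum has largest eigenvalue at most
\begin{equation}\label{informal}
\sqrt{2vL}+cL+\sqrt{2jv}.
\end{equation}
The first two terms are the known bound, with unchanged constants. By comparison, a union bound over the deleted sets adds about $2j\log(n/j)$ to $L$, which is unbounded in $n$, and the triangle inequality multiplies the known bound by $2j+1$. Our main theorem allows matrix weights in place of deletions. It contains \eqref{tian}, and the Bernstein case of \cite[Theorem 7.1]{MR}, as limiting cases. We do not lower the known bounds at $j=0$, and we do not recover \cite{T26}, whose hypotheses are different.

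For $d=1$ our functional is a form of \L ochowski's truncated variation \cite{Lo}. Its asymptotics for continuous semimartingales were found by \L ochowski and Mi\l o\'s \cite{LM}, and concentration inequalities for several classes of real processes were proved by Bednorz and \L ochowski \cite{BL}. The closest matrix results that we know are dynamic regret bounds such as \cite{Chen}. There the comparator is an arbitrary path of density matrices, and its path length multiplies $\log d$. In \eqref{informal} the two costs are added.

Our main tool is the joint convexity of quantum relative entropy, which Tropp \cite{Tjc} used to derive Lieb's concavity theorem. We split the weight chosen in hindsight into a retained part and a deleted part, and mix the two parts slightly. The resulting entropy is Lipschitz in the deleted part, with a constant free of $d$. A nonlinear transform of the increments prevents any loss in $c$, and a stopping time finishes the proof. Bounding selection bias by entropy is in the spirit of Russo and Zou \cite{RZ}. Mixing weights to make switches cheap is an idea of Herbster and Warmuth \cite{HW}.

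\section{Main Results}

Functions of Hermitian matrices are defined spectrally, and $A_+$, $A_-$ are the positive and negative parts of $A$. A \emph{block} is a set of consecutive integers. For $n\ge1$ and $j\ge0$, let
\[
D_n(j)=\max\Big\{\lam\Big(\sum_{1\le k\le n,\ k\notin J}X_k\Big):\ J\text{ is a union of at most $j$ blocks}\Big\}.
\]
For $a>0$ we also define
\begin{equation}\label{T}
T_n(a)=\max\Big\{\sum_{k=1}^n\tr[(\rho-S_k)X_k]-a\sum_{k=1}^n\tr(S_k-S_{k-1})_+\Big\},
\end{equation}
where $S_0=O$ and the maximum is over Hermitian $\rho,S_1,\dots,S_n$ with $\tr\rho=1$ and $O\bx S_k\bx\rho$. Taking $\rho=uu^*$ for a unit vector $u$, and $S_k=\mathbf 1_J(k)\rho$, gives
\begin{equation}\label{TD}
T_n(a)\ge D_n(j)-aj\quad(j\ge0),\qquad\text{in particular}\quad T_n(a)\ge\lam(M_n).
\end{equation}
Finally, for $x,v>0$ put
\[
H(x,v)=\max_{0<t<1/c}\{tx-\psi(t)v\}=\frac{x^2}{v+cx+\sqrt{v^2+2cxv}}\ge\frac{x^2}{2(v+cx)} .
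\]
The equation $H(x,v)=L$ has the solution $x=\sqrt{2vL}+cL$.

\begin{theorem}[Bernstein's Inequality with Deletions]\label{main}
Assume \eqref{B}. For $a>0$ and $0<t<1/c$, let
\[
\Gamma_n=\sum_{k=1}^n\log\Big(I+\Big(\psi(t)+\frac t{2a}\Big)V_k\Big),\qquad d_*=\sup_n\,\tr\min(\E\Gamma_n,1).
\]
Then for every $s>0$,
\begin{equation}\label{m1}
\PP\{\exists n:\ tT_n(a)-\lam(\Gamma_n)\ge s\}\le\min\Big\{de^{-s},\ \frac{d_*}{e^s-1-s}\Big\}.
\end{equation}
Consequently, for all $x,v,a>0$ and every integer $j\ge0$,
\begin{align}
\PP\Big\{\exists n:\ T_n(a)\ge x+\frac v{2a},\ \lam(\qv_n)\le v\Big\}&\le d\,e^{-H(x,v)},\label{m2}\\
\PP\Big\{\exists n:\ D_n(j)\ge x+\sqrt{2jv},\ \lam(\qv_n)\le v\Big\}&\le d\,e^{-H(x,v)}.\label{m3}
\end{align}
\end{theorem}

To recover \eqref{tian}, use \eqref{TD}, let $a\to\infty$ in \eqref{m1}, and let $s$ increase to $N(tx-\log(1+\psi(t)y))$. Also, if $p$ is the probability in \eqref{m1}, then $p(e^s-s)\le d_*+1$. Hence $p\le\frac e{e-1}(d_*+1)e^{-s}$, which is the form of the bound in \cite{MR}.

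Deviations of order $\sqrt{jv}$ are governed by the function
\[
R(\xi)=\sup_{0<\kappa<1}\Big\{\frac{\kappa^2\xi^2}2-\kappa\artanh\kappa\Big\},\qquad\xi\ge0 .
\]
It is continuous and vanishes exactly on $[0,\sqrt2]$.

\begin{theorem}\label{upper}
Assume \eqref{B} and let $c'=2c/\sqrt3$. For all $x,v>0$ and $j\ge1$,
\[
\PP\{\exists n:\ D_n(j)\ge x,\ \lam(\qv_n)\le v\}\le d\exp\bigg(-j\,R\Big(\frac x{\sqrt{j(v+c'x)}}\Big)\bigg).
\]
\end{theorem}

\begin{theorem}[Optimality]\label{lower}
For each $\xi\ge\sqrt2$ there is a sequence $\varepsilon_j\to0$ with the following property. For all $d,j\ge1$ and $v,c>0$, some real diagonal martingale satisfies \eqref{B}, has $\qv_n\bx vI$ for all $n$, and obeys
\[
\PP\{\exists n:\ D_n(j)\ge\xi\sqrt{jv}\}\ge\tfrac12\min\big\{1,\ d\,e^{-j(R(\xi)+\varepsilon_j)}\big\}.
\]
In particular, $\sqrt{2jv}$ cannot be replaced in \eqref{m3} by $\gamma\sqrt{jv}$ with a constant $\gamma<\sqrt2$, even for $d=1$.
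\end{theorem}

Thus, for fixed $\xi\ge\sqrt2$, as $j\to\infty$ and $c\sqrt{j/v}\to0$, the worst-case probability at $x=\xi\sqrt{jv}$ is $\min\{1,de^{-j(R(\xi)+o(1))}\}$ up to a factor $2$, uniformly in $d$.

Theorem \ref{main} also describes the shape of the path. Part (i) below is a matrix analogue of the decomposition in \cite{Lo}. Part (ii) is an inequality of L\'epingle type \cite{Lep} whose leading terms are those of the bound for the maximum.

\begin{corollary}\label{cor}
Assume \eqref{B}. Fix $a,v>0$ and $0<\delta<1$, and let $L=\log(2d/\delta)$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $n$ with $\lam(\qv_n)\le v$.

\emph{(i)} There are sequences $O=A_0^\pm\bx A_1^\pm\bx\dots\bx A_n^\pm$, not necessarily adapted, such that in operator norm
\[
\max_{k\le n}\|M_k-(A_k^+-A_k^-)\|\le a,\qquad \|A_n^+\|\le\sqrt{2vL}+cL+\frac v{2a}+a .
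\]

\emph{(ii)} For all $r>2$, all unit vectors $u$ and all $0\le k_0<\dots<k_m\le n$,
\[
\Big(\sum_{i=1}^m\big(u^*(M_{k_i}-M_{k_{i-1}})u\big)_+^r\Big)^{1/r}\le\sqrt{2vL}+cL+4\sqrt v\,\Big(\frac r{r-2}\Big)^{1/r}+3c .
\]
\end{corollary}

\section{Proof of Main Results}

We begin with three known results. For positive semidefinite $A$, let $F(A)=\tr(A\log A)$, with $0\log0=0$.

\begin{lemma}[\cite{Lieb,Lind}]\label{joint}
The function $(P,Q)\mapsto F(P)-\tr(P\log Q)$ is jointly convex on pairs of positive definite matrices.
\end{lemma}

\begin{lemma}[see \cite{Carlen}]\label{log}
The logarithm is operator monotone and operator concave on positive definite matrices. If $f$ is a convex function, then $A\mapsto\tr f(A)$ is convex.
\end{lemma}

\begin{lemma}[Taylor \cite{Tay}]\label{taylor}
Run a standard Brownian motion from $0$ until the first time $\ell$ at which it lies $a>0$ below its running maximum, and let $h$ be that maximum. For $\mu>0$ and $\theta<\mu\coth\mu a$,
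\[
\E e^{\theta h-\mu^2\ell/2}=\frac{\mu}{\mu\cosh\mu a-\theta\sinh\mu a}.
\]
\end{lemma}

Bernstein's condition enters only through the next lemma. Put
\[
\varphi(y)=e^y-1-y,\qquad \Phi(y)=\frac{y^2}2+\sum_{p\ge3}\frac{y_+^p}{p!} .
\]

\begin{lemma}\label{mom}
Assume \eqref{B}. Then $\E_{k-1}\varphi(tX_k)\bx\psi(t)V_k$ for $0<t<1/c$, and $\E_{k-1}\Phi(tX_k)\bx\frac{t^2}{2(1-c't)}V_k$ for $0<t<1/c'$.
\end{lemma}

\begin{proof}
For odd $p\ge3$, apply \eqref{B} to the right side of $2|y|^p\le wy^{p-1}+y^{p+1}/w$, with $w=c\sqrt{p(p+1)}$. This gives
\[
\E_{k-1}|X_k|^p\bx\sqrt{1+1/p}\ \frac{p!\,c^{p-2}}2V_k\bx\frac{p!\,(c')^{p-2}}2V_k ,
\]
and the same holds for even $p\ge4$ by \eqref{B}. Summing over $p$ proves the second claim. The first of these two bounds also shows that the series of $\varphi(tX_k)$ converges absolutely in $L^1$ when $ct<1$. We may therefore sum \eqref{B} term by term, which proves the first claim.
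\end{proof}

We next construct the transforms of the increments. Let $b>0$, and let $\Psi\ge0$ be continuous with $\Psi(0)=0$. We call $(b,\Psi)$ \emph{admissible} if there are numbers $0<\beta<\alpha<1$ with
\[
b=(\alpha-\beta)\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}
\]
and continuous real functions $h_1,h_0$ such that, for all $y\in\mathbb R$,
\begin{align}
\alpha h_1(y)+(1-\alpha)h_0(y)&\ge y, & \beta h_1(y)+(1-\beta)h_0(y)&\ge0,\label{h1}\\
\alpha e^{h_1(y)}+(1-\alpha)e^{h_0(y)}&\le1+y+\Psi(y), & \beta e^{h_1(y)}+(1-\beta)e^{h_0(y)}&\le1+\Psi(y).\label{h2}
\end{align}

\begin{lemma}\label{adm1}
For every $b>0$, the pair $(b,\ \varphi(y)+y^2/(2b))$ is admissible.
\end{lemma}

\begin{proof}
By continuity there is $\eta>0$ with $b=2\log(1+1/\eta)/(1+2\eta)$. Set
\[
\alpha=\frac{1+\eta}{1+2\eta},\qquad\beta=1-\alpha,\qquad m=\eta(1+\eta).
\]
These $\alpha,\beta$ give the required $b$. The trapezoid bound for $\int_\eta^{1+\eta}dz/z$ gives $\log(1+1/\eta)\le(1+2\eta)/(2m)$, that is, $m\le1/b$. It is therefore enough to treat $\Psi(y)=\varphi(y)+my^2/2$.

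For $w\ge0$ define
\[
U(w)=\alpha e^{\eta w}+\beta e^{-(1+\eta)w},\qquad Z(w)=\frac{e^{\eta w}-e^{-(1+\eta)w}}{1+2\eta}.
\]
Then $U(0)=1$ and $U'=mZ$, so $U\ge1$. Moreover
\[
Z'=U-Z=\beta e^{\eta w}+\alpha e^{-(1+\eta)w}.
\]
For $0\le z<1$ let $w=Z^{-1}(z)$. Then $dw/dz\le1/(1-z)$ and $dU/dz\le mz/(1-z)$. Integration yields
\begin{equation}\label{wU}
w\le-\log(1-z),\qquad U(w)-1\le m\big(-\log(1-z)-z\big)\le\frac{mz^2}{2(1-z)} .
\end{equation}

For $y\ge0$, take $z=ye^{-y}$, $h_1=y+\eta w$ and $h_0=y-(1+\eta)w$. Since $1-z\ge e^{-y}$, \eqref{wU} gives $w\le y$ and $e^yU(w)\le e^y+my^2/2$. The left sides of \eqref{h1} are $y$ and $y-w$. Those of \eqref{h2} are $e^yU(w)$ and $e^yU(w)-y$. All four inequalities follow.

For $y\le0$, take $z=1-e^y$, $h_1=-(1+\eta)w$ and $h_0=\eta w$. Now \eqref{wU} gives $w\le-y$ and $U(w)\le1+m\varphi(y)\le1+my^2/2$. The left sides of \eqref{h1} are $-w$ and $0$. Those of \eqref{h2} are $U(w)-1+e^y$ and $U(w)$. The four inequalities hold again, and both definitions give $h_1(0)=h_0(0)=0$.
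\end{proof}

\begin{lemma}\label{adm2}
For every $0<\kappa<1$, the pair $(\kappa\artanh\kappa,\ \Phi/\kappa^2)$ is admissible.
\end{lemma}

\begin{proof}
Take $\alpha=(1+\kappa)/2$ and $\beta=1/2$, so that $b=\kappa\artanh\kappa$.

For $y\le0$ let $h_1=-h_0=\arsinh(y/\kappa)$. The left sides of \eqref{h1} are $\kappa\arsinh(y/\kappa)\ge y$ and $0$. Those of \eqref{h2} are $y+\sqrt{1+y^2/\kappa^2}$ and $\sqrt{1+y^2/\kappa^2}$, and the square root is at most $1+y^2/(2\kappa^2)$.

For $y\ge0$ let $B=1+\varphi(y)/\kappa^2$. Since $2\varphi(y)\ge y^2$, we have $B^2-y^2/\kappa^2\ge1$. Hence $h_1=\log(B+y/\kappa)$ and $h_0=\log(B-y/\kappa)$ are well defined, and $h_1+h_0\ge0$. Both parts of \eqref{h2} are equalities. Using $B'=B-1+y/\kappa^2$, we find
\[
\big(\alpha h_1+(1-\alpha)h_0\big)'=\frac{BB'-y/\kappa^2+B-yB'}{B^2-y^2/\kappa^2}=1+\frac{y(\kappa^{-2}-1)(B-1)}{B^2-y^2/\kappa^2}\ge1 .
\]
As $h_1(0)=h_0(0)=0$, this gives the first part of \eqref{h1}.
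\end{proof}

The following inequality takes the place of the exponential supermartingale. The weights in it need not be adapted.

\begin{theorem}\label{entropy}
Let $(b,\Psi)$ be admissible and let $t,g>0$. Suppose that $\E_{k-1}\Psi(tX_k)\bx gV_k$ for all $k$, and put $\Gamma_n=\sum_{k=1}^n\log(I+gV_k)$. For all bounded random matrices $\rho,S_1,\dots,S_n$ with $O\bx S_k\bx\rho$, and with $S_0=O$,
\begin{equation}\label{ent}
\E\Big[t\sum_{k=1}^n\tr[(\rho-S_k)X_k]-b\sum_{k=1}^n\tr(S_k-S_{k-1})_+-\tr(\rho\Gamma_n)\Big]\le\E F(\rho)-F(\E\rho).
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\rho$ by $\rho+\varepsilon I$ and letting $\varepsilon\downarrow0$ at the end, we may assume $\varepsilon I\bx\rho$.

\emph{Step 1: a Lipschitz potential.} For positive definite $\rho$ and $O\bx S\bx\rho$, set
\[
P_1(\rho,S)=\alpha(\rho-S)+\beta S,\qquad P_0(\rho,S)=(1-\alpha)(\rho-S)+(1-\beta)S,
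\]
\[
G(\rho,S)=F(P_1)+F(P_0)-F(\rho)-\log\alpha\,\tr P_1-\log(1-\alpha)\,\tr P_0 .
\]
Then $G(\rho,O)=0$ and
\[
\nabla_SG=(\alpha-\beta)\Big(\log\frac{P_0}{1-\alpha}-\log\frac{P_1}\alpha\Big).
\]
We have
\[
\frac\beta\alpha\,\rho\bx\frac{P_1}\alpha\bx\rho\bx\frac{P_0}{1-\alpha}\bx\frac{1-\beta}{1-\alpha}\,\rho ,
\]
so $O\bx\nabla_SG\bx bI$ by Lemma \ref{log}. Integrating along segments, we obtain for $O\bx S,S'\bx\rho$
\begin{equation}\label{lip}
G(\rho,S)\ge0,\qquad G(\rho,S)-G(\rho,S')\le b\tr(S-S')_+ .
\end{equation}

\emph{Step 2: one increment.} Write $\rho_k=\E_k\rho$. Fix $k$, and for $i=0,1$ let
\[
P_i=P_i(\rho_k,\E_kS_k),\qquad \bar P_i=\E_{k-1}P_i=P_i(\rho_{k-1},\E_{k-1}S_k),\qquad Q_i=\E_{k-1}e^{h_i(tX_k)} .
\]
The second inequalities in \eqref{h1} and \eqref{h2} bound $e^{h_i}$ and $|h_i|$ by a constant times $1+\Psi$. Hence $e^{h_i(tX_k)}$ and $h_i(tX_k)$ are integrable.

Evaluate the two inequalities \eqref{h1} at the matrix $tX_k$. Pair them with the positive semidefinite matrices $\rho_k-\E_kS_k$ and $\E_kS_k$ respectively, and add:
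\[
t\tr[(\rho_k-\E_kS_k)X_k]\le\sum_{i=0,1}\tr[P_i\,h_i(tX_k)].
\]
Lemma \ref{joint} and the conditional Jensen inequality, applied to the pair $(P_i,e^{h_i(tX_k)})$, give
\[
\E_{k-1}\tr[P_i\,h_i(tX_k)]\le\E_{k-1}F(P_i)-F(\bar P_i)+\tr(\bar P_i\log Q_i).
\]
By \eqref{h2} and $\E_{k-1}X_k=O$, we have $\omega Q_1+(1-\omega)Q_0\bx I+gV_k$ for both $\omega=\alpha$ and $\omega=\beta$. Lemma \ref{log} then gives
\[
\omega\log Q_1+(1-\omega)\log Q_0\bx\log(I+gV_k).
\]
Pair the case $\omega=\alpha$ with $\rho_{k-1}-\E_{k-1}S_k$ and the case $\omega=\beta$ with $\E_{k-1}S_k$. The sum is
\[
\sum_{i=0,1}\tr(\bar P_i\log Q_i)\le\tr[\rho_{k-1}\log(I+gV_k)].
\]
We combine these bounds and take expectations. The matrix $X_k$ is $\mathscr F_k$-measurable, $V_k$ is $\mathscr F_{k-1}$-measurable, and the linear terms of $G$ cancel in expectation. Therefore
\begin{multline}\label{step}
t\,\E\tr[(\rho-S_k)X_k]-\E\tr[\rho\log(I+gV_k)]\\
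\le\E[F(\rho_k)-F(\rho_{k-1})]+\E[G(\rho_k,\E_kS_k)-G(\rho_{k-1},\E_{k-1}S_k)].
\end{multline}

\emph{Step 3: summation.} Sum \eqref{step} over $1\le k\le n$. The $F$ terms give $\E F(\rho_n)-\E F(\rho_0)$, which is at most $\E F(\rho)-F(\E\rho)$ by convexity. Put $S_{n+1}=O$. By \eqref{lip} and the convexity of $A\mapsto\tr A_+$, the $G$ terms give
\[
-\E G(\rho_0,\E_0S_1)+\sum_{k=1}^n\E[G(\rho_k,\E_kS_k)-G(\rho_k,\E_kS_{k+1})]\le b\,\E\sum_{k=1}^n\tr(S_k-S_{k+1})_+ .
\]
The sequence $S_0,\dots,S_{n+1}$ is positive semidefinite and starts and ends at $O$. Hence $\sum_{k=1}^n\tr(S_k-S_{k+1})_+=\sum_{k=1}^n\tr(S_k-S_{k-1})_+$, and \eqref{ent} follows.
\end{proof}

A stopping time turns this into a tail bound.

\begin{theorem}\label{tail}
Under the hypotheses of Theorem \ref{entropy}, let $d_*=\sup_n\tr\min(\E\Gamma_n,1)$. For $s>0$,
\[
\PP\{\exists n:\ tT_n(b/t)-\lam(\Gamma_n)\ge s\}\le\min\Big\{de^{-s},\ \frac{d_*}{e^s-1-s}\Big\}.
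\]
\end{theorem}

\begin{proof}
Let $\tau$ be the first $n\ge1$ with $tT_n(b/t)-\lam(\Gamma_n)\ge s$. It suffices to bound $p=\PP\{\tau\le N\}$ for each $N$, and we may assume $p>0$.

For each $n$, \eqref{T} maximizes a continuous function over a fixed compact set, so a maximizer can be chosen measurably. On $\{\tau\le N\}$ let $(\sigma,S_1,\dots,S_\tau)$ be a maximizer for $T_\tau(b/t)$, and set $S_k=O$ for $k>\tau$. On $\{\tau>N\}$ let $\sigma$ and all $S_k$ be $O$. Let $\Pi$ be the spectral projection of $\E\Gamma_N$ for the eigenvalues less than $1$, and let $\rho=\sigma+\varepsilon\Pi$ with $\varepsilon\ge0$.

The stopped martingale $(M_{k\wedge\tau})$ satisfies the hypotheses of Theorem \ref{entropy}. Apply that theorem at time $N$. Since $\E M_{N\wedge\tau}=O$ and $\Gamma_{N\wedge\tau}\bx\Gamma_N$, we obtain
\begin{equation}\label{sp}
sp-\varepsilon\tr(\Pi\,\E\Gamma_N)\le\E F(\rho)-F(\E\rho).
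\end{equation}

First take $\varepsilon=0$. We have $F(\sigma)\le0$, and $F(\E\sigma)\ge p\log(p/d)$ because $\tr\E\sigma=p$. So $sp\le p\log(d/p)$, that is, $p\le de^{-s}$.

Next take $\varepsilon=1/(e^s-1)$. On $\{\tau\le N\}$ we have $\tr\sigma=1$ and $w\sigma+\varepsilon\Pi\bx(w+\varepsilon)I$ for $w\ge0$. Differentiating $F(w\sigma+\varepsilon\Pi)$ in $w$ therefore gives
\[
F(\rho)-F(\varepsilon\Pi)\le\int_0^1\big(1+\log(w+\varepsilon)\big)\,dw=(1+\varepsilon)s+\log\varepsilon .
\]
On $\{\tau>N\}$ the left side is zero. Also $F(\varepsilon\Pi)=\varepsilon\log\varepsilon\,\tr\Pi$, and the tangent bound $z\log z\ge(1+\log\varepsilon)z-\varepsilon$ gives
\[
F(\E\rho)\ge(1+\log\varepsilon)(p+\varepsilon\tr\Pi)-\varepsilon d .
\]
Hence the right side of \eqref{sp} is at most $p((1+\varepsilon)s-1)+\varepsilon(d-\tr\Pi)$. Rearranging and dividing by $\varepsilon$, we get
\[
p\,(e^s-1-s)\le\tr(\Pi\,\E\Gamma_N)+d-\tr\Pi=\tr\min(\E\Gamma_N,1)\le d_* .\qedhere
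\]
\end{proof}

We can now prove the results of Section 2.

\begin{proof}[Proof of Theorem \ref{main}]
Take $b=ta$ and $\Psi(y)=\varphi(y)+y^2/(2b)$. By Lemmas \ref{mom} and \ref{adm1}, Theorem \ref{tail} applies with $g=\psi(t)+t/(2a)$. This is \eqref{m1}.

Since $\Gamma_n\bx g\qv_n$, the event in \eqref{m2} implies $tT_n(a)-\lam(\Gamma_n)\ge tx-\psi(t)v$ for some $n$. The best choice of $t$ gives \eqref{m2}.

For $j\ge1$ take $a=\sqrt{v/(2j)}$. Then $aj+v/(2a)=\sqrt{2jv}$, so \eqref{m3} follows from \eqref{TD} and \eqref{m2}. For $j=0$, apply \eqref{m2} with $x-v/(2a)$ in place of $x$, and let $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $0<\kappa<1$. By Lemmas \ref{mom} and \ref{adm2}, Theorem \ref{tail} applies with
\[
b=\kappa\artanh\kappa,\qquad t=\frac x{v/\kappa^2+c'x},\qquad g=\frac{t^2}{2\kappa^2(1-c't)} .
\]
If $D_n(j)\ge x$ and $\lam(\qv_n)\le v$, then \eqref{TD} gives
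\[
tT_n(b/t)-\lam(\Gamma_n)\ge tx-gv-jb=\frac{x^2}{2(v/\kappa^2+c'x)}-jb\ge\frac{\kappa^2x^2}{2(v+c'x)}-jb=:s .
\]
The probability is thus at most $de^{-s}$, a bound which is trivial when $s\le0$. Now take the infimum over $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $W$ be a standard Brownian motion. Let $p_j>0$ be the probability that the increments of $W$ over some $j$ non-overlapping subintervals of $[0,1]$ have sum greater than $\xi\sqrt j$. We first show that
\begin{equation}\label{ld}
\liminf_{j\to\infty}\frac1j\log p_j\ge-R(\xi).
\end{equation}

Fix $0<\kappa<1$ and put $a=\artanh\kappa$, $b=\kappa a$ and $q=b+\kappa^2/(1-\kappa^2)$. Divide the path on $[0,\infty)$ into cycles of two phases. The first phase ends when $W$ is $a$ above its minimum during that phase. The second ends when $W$ is $a$ below its maximum during that phase. Let $\ell_i$ be the length of cycle $i$, and $\zeta_i$ the rise from the minimum of its first phase to the maximum of its second. By the strong Markov property the pairs $(\zeta_i,\ell_i)$ are i.i.d. Lemma \ref{taylor}, applied to both phases, gives
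\[
\E e^{\theta\zeta_1-\mu^2\ell_1/2}=\frac{\mu e^{\theta a}}{\cosh\mu a\,(\mu\cosh\mu a-\theta\sinh\mu a)} .
\]
This is finite near $(\theta,\mu)=(\kappa,1)$ and equals $e^b$ at that point. Under $\PP^*$, let the pairs be i.i.d. with density $e^{\kappa\zeta-\ell/2-b}$ relative to their original law. Differentiating the logarithm of the last display gives $\E^*\zeta_1=q/\kappa$ and $\E^*\ell_1=q$. For $\varepsilon>0$ let
\[
E_j=\Big\{\Big|\sum_{i\le j}\zeta_i-\frac{jq}\kappa\Big|\le j\varepsilon,\ \Big|\sum_{i\le j}\ell_i-jq\Big|\le j\varepsilon\Big\}.
\]
Then $\PP^*(E_j)\to1$ by the law of large numbers, and $\PP(E_j)\ge\PP^*(E_j)\,e^{-j(q/2-b+2\varepsilon)}$.

On $E_j$, there are $j$ non-overlapping increments within $[0,j(q+\varepsilon)]$ whose sum is at least $j(q/\kappa-\varepsilon)$. Put $\xi_\kappa=\sqrt q/\kappa$. If $\xi_\kappa>\xi$ and $\varepsilon$ is small, Brownian scaling gives $p_j\ge\PP(E_j)$. Moreover $q/2-b=\kappa^2\xi_\kappa^2/2-b\le R(\xi_\kappa)$. The continuous function
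\[
\xi_\kappa^2=\frac{\artanh\kappa}\kappa+\frac1{1-\kappa^2}
\]
takes every value in $(2,\infty)$. Letting $\varepsilon\downarrow0$ and then $\xi_\kappa\downarrow\xi$ proves \eqref{ld}. So $\varepsilon_j=(-j^{-1}\log p_j-R(\xi))_+$ tends to $0$.

Now take independent copies $W^1,\dots,W^d$ of $W$. Let $M_k=\sqrt v\,\mathrm{diag}(W^1_{k/N},\dots,W^d_{k/N})$ for $k\le N$, and keep $M$ constant afterwards. Then $\qv_n\bx vI$, and the Gaussian moments satisfy \eqref{B} once $v/N\le c^2$. Retaining $j$ intervals and stopping at the end of the last one deletes at most $j$ blocks. By continuity of paths and Fatou's lemma,
\[
\liminf_{N\to\infty}\PP\{\exists n:D_n(j)\ge\xi\sqrt{jv}\}\ge1-(1-p_j)^d\ge(1-e^{-1})\min\{1,dp_j\}.
\]
Since $1-e^{-1}>1/2$, a large $N$ gives the stated bound.

Finally, suppose that \eqref{m3} held with $\gamma\sqrt{jv}$, where $\gamma<\sqrt2$. Take $d=1$, $\xi=\sqrt2$, $x=(\sqrt2-\gamma)\sqrt{jv}$ and $c=v/x$. We would get $\frac12e^{-j\varepsilon_j}\le e^{-j(\sqrt2-\gamma)^2/4}$, which fails for large $j$.
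\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By \eqref{m2}, with probability at least $1-\delta$ we have $T_n(a)<z:=\sqrt{2vL}+cL+v/(2a)$ for every $n$ under consideration. Fix such an outcome and such an $n$. Consider
\[
\mathcal L=\sum_{k=1}^n\tr\big[(\rho-S_k)(X_k+B_k)-Y_k(S_k-S_{k-1})\big].
\]
Here $(\rho,S)$ ranges over the compact convex set given by $O\bx\rho$, $\tr\rho=1$, $O\bx S_k\bx I$, and $(Y,B)$ ranges over the convex set given by $O\bx Y_k\bx aI$, $O\bx B_k$. Then $\max_{\rho,S}\inf_{Y,B}\mathcal L=T_n(a)$. Since $\mathcal L$ is affine in each group of variables and one set is compact, the minimax theorem \cite{Sion} lets us exchange the maximum and the infimum. Put $Y_{n+1}=O$ and $C_k=X_k+B_k+Y_k-Y_{k+1}$. We obtain $(Y,B)$ with
\[
\max_{\rho,S}\mathcal L=\lam\Big(M_n+\sum_{k\le n}B_k\Big)+\sum_{k\le n}\tr(C_k)_-<z .
\]
Let $A_k^+=\sum_{i\le k}(C_i)_+$ and $A_k^-=\sum_{i\le k}(B_i+(C_i)_-)$. Then $A_k^+-A_k^--M_k=Y_1-Y_{k+1}$, which has norm at most $a$. Also $A_n^+=M_n+A_n^-+Y_1\bx(z+a)I$.

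(ii) Let $L_j=\log(dj(j+1)/\delta)$ and $z_j=\sqrt{2jv}+\sqrt{2vL_j}+cL_j$ for $j\ge1$, and let $z_0=0$. By \eqref{m3} and a union bound, with probability at least $1-\delta$ we have $D_n(j)\le z_j$ for all $j\ge1$ and all $n$ with $\lam(\qv_n)\le v$.

List the positive numbers among the $u^*(M_{k_i}-M_{k_{i-1}})u$ as $e_1\ge e_2\ge\cdots$. Then $e_1+\dots+e_j\le D_{n'}(j)\le z_j$, where $n'\le n$ is the last endpoint of the corresponding $j$ intervals. Summation by parts and H\"older's inequality give
\[
\sum_je_j^r\le\sum_j(z_j-z_{j-1})e_j^{r-1}\le\|(z_j-z_{j-1})_{j\ge1}\|_r\,\|e\|_r^{r-1}.
\]
Since $L_j\ge\log2$ and $L_{j+1}-L_j\le2/j$, we have $z_{j+1}-z_j\le\frac52\sqrt{v/j}+2c/j$ for $j\ge1$. Using $\sum_jj^{-r/2}\le r/(r-2)$ and $\sum_jj^{-2}<9/4$, we conclude that
\[
\|e\|_r\le z_1+\frac52\sqrt v\,\Big(\frac r{r-2}\Big)^{1/r}+3c .
\]
This proves (ii), because $L_1=L$ and $\sqrt2+\frac52<4$.
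\end{proof}

\end{document}
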